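# Bounds on the Optimal Access Bandwidth of Linear Degraded-Read-Friendly $(K+r,K,2)$-MDS Array Codes

Claude

*Autonomous unpublished manuscript*

## I. Preliminary

*Notation:*

- $\mathcal F_q$ is the field with $q$ elements, and $\mathbb I$ is the $2\times2$ identity matrix.
- $[n]\triangleq\{1,\dots,n\}$, and $\log$ has base 2.
- Throughout, $2\le r\le K$ and $N\triangleq K+r$.

A linear $(K+r,K,2)$ array code has a parity-check matrix $\mathbb H=[\mathbb H_1\ \cdots\ \mathbb H_N]$ with blocks of size $2r\times2$. Node $j$ holds a column $\alpha^{(j)}$ of two symbols, and $\sum_j\mathbb H_j\alpha^{(j)}=0$. The code is MDS if any $r$ blocks form an invertible matrix. It is *degraded read friendly* (DRF) if the first two rows of $\mathbb H$ are $[\mathbb I\ \cdots\ \mathbb I]$. We describe repair in the terms of Wu et al. [1].

**Definition 1.** A repair process is a family $P_R=\{(\mathbb M^{(u)},\mathcal I^{(u)}):u\in[R]\}$. The sets $\mathcal I^{(u)}$ partition $[N]$, each $\mathbb M^{(u)}$ is a $2\times2r$ matrix, and $\mathbb M^{(u)}\mathbb H_i$ is invertible for $i\in\mathcal I^{(u)}$. For such $i$ we write $\mathbb M_i\triangleq\mathbb M^{(u)}$.

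**Definition 2.** Let $B_{i,j}$ be the number of nonzero columns of $\mathbb M_i\mathbb H_j$. The repair of node $i$ reads $B_i\triangleq\sum_{j\ne i}B_{i,j}$ symbols, and the total access bandwidth is $B(P_R)\triangleq\sum_iB_i$.

**Definition 3.** The *excess* $E(K,r)$ is the minimum of $B(P_R)/N-K$ over all finite fields, linear $(K+r,K,2)$-MDS array codes and repair processes. The same minimum over DRF codes is $E_{\rm D}(K,r)$.

With two parities, the DRF property has a price. The bound of [1] gives $E_{\rm D}(K,2)\ge(3/7-o(1))N$, whereas $E(K,2)=(1/3+o(1))N$ by [2]. See [3], [4] for more on this case. We ask what further parities achieve when each node still holds two symbols: does the price persist, and how fast does the excess fall? We prove the following.

- For fixed $r\ge3$ and $N\to\infty$, both $E$ and $E_{\rm D}$ equal $(1+o(1))N/(2r-2)$. To first order, the price exists only for $r=2$ (Theorem 2).
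- When $r$ grows with $N$, the excess falls almost quadratically in $r$. For an absolute constant $C$ (Theorems 1 and 4),
$$\max\Big\{1,\frac{N}{2r^2}\Big\}\le E(K,r)\le E_{\rm D}(K,r)\le\Big\lceil\frac{CN\log^2N}{r^2}\Big\rceil. \tag{1}$$
- The least $r$ for which every node can be repaired by reading $K+1$ symbols is $\Theta(\sqrt K)$, with or without the DRF property (Theorems 1 and 3). In the two-parity codes of [1], $K+1$ is the cost of a degraded read of one symbol.

The lower bounds hold over every finite field. The codes in the last two items are not explicit and use fields of size $N^{O(r)}$. As in Definition 1, each node has its own set of helpers.

The best earlier two-symbol codes that we know for $r\ge3$ use piggybacking [5], [6], [7]. They read about $K+K/(2r-2)$ symbols per systematic node, and the design of [7] reaches $K+1$ only if $K\le2r-2$. The lower bounds of [8], [9] allow any $r$, but treat each node separately and give nothing beyond $K+1$ over large fields. The scale $N=r^2$ also occurs in Reed–Solomon repair [10], where helpers compute and send $N-1$ symbols. If *every* set of $K+1$ helpers must work, then two-symbol linear codes cannot reach $K+1$ once $K\ge5$ [11].

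**Example.** We write bidirectional piggybacking [6], [7] in the parity-check form of [12]. Split $[N]$ evenly into $2r-2$ sets $\mathcal I^{(t,b)}$ with $t\in[r-1]$ and $b\in[2]$, and put $\mathcal I^{(0,b)}=\emptyset$. For distinct $\lambda_j$, impose
$$\sum_{j\in[N]}\lambda_j^t\alpha^{(j)}_b+\gamma\sum_{j\in\mathcal I^{(t,b)}}\alpha^{(j)}_{3-b}=0,\qquad 0\le t<r,\ b\in[2].$$
This code is DRF. It is MDS for $\gamma=0$, and hence for some $\gamma\ne0$ in a large field. Checks $(0,b)$ and $(t,b)$ repair a node of $\mathcal I^{(t,b)}$ from $N-2+|\mathcal I^{(t,b)}|$ symbols. Therefore
$$E_{\rm D}(K,r)\le r-2+\lceil N/(2r-2)\rceil. \tag{2}$$

We use Hall's theorem and three other standard facts.

- **(T1)** A nonzero polynomial over $\mathcal F_q$ of total degree less than $q$ takes a nonzero value.
- **(T2)** Suppose the nonzero entries of a matrix are distinct indeterminates. A set of columns is independent if and only if it can be matched to distinct rows through nonzero entries [13].
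- **(T3)** Let $(\Phi_c)_{c\in\mathcal C}$ be finitely many subspaces of the dual $X^*$ of a finite-dimensional space $X$. By Rado's theorem [14], the largest rank of a choice $\phi_c\in\Phi_c$ is $\min_{\mathcal C'\subseteq\mathcal C}\big(\dim\sum_{c\in\mathcal C'}\Phi_c+|\mathcal C\setminus\mathcal C'|\big)$.

We say that $\Phi_c$ *sees* a subspace $Y\subseteq X$ if some member of $\Phi_c$ is nonzero on $Y$. If every nonzero $Y$ is seen by at least $\dim Y$ of the $\Phi_c$, then some choice spans $X^*$. To deduce this from (T3), let $Y$ be the common kernel of the $\Phi_c$ with $c\in\mathcal C'$.

## II. Some properties

Fix an MDS code, not necessarily DRF, and a repair process. Let $V_i\subseteq\mathcal F_q^{2r}$ be the row space of $\mathbb M_i$, and let $V_{\mathcal A}\triangleq\sum_{i\in\mathcal A}V_i$. Draw an arc $i\to j$ if $i\ne j$ and $B_{i,j}=2$. A set of nodes is *acyclic* if it induces no directed cycle, including cycles of length 2.

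**Lemma 1.** Let $t_i$ be the number of $j\ne i$ with $\mathbb M_i\mathbb H_j$ invertible. Then
$$B_i\ge K+|\{j:i\to j\}|\quad\text{and}\quad B_i\ge\sum_{j\ne i}\operatorname{rank}(\mathbb M_i\mathbb H_j)\ge K+\min\{t_i+1,K\}.$$

*Proof.* By the MDS property, any $r$ of the blocks $\mathbb M_i\mathbb H_j$ together have rank 2. So at most $r-1$ of them vanish, which gives the first bound.

Among the $N-1$ ranks with $j\ne i$, the $r$ smallest add up to at least 2. The other $K-1$ are positive, and $\min\{t_i,K-1\}$ of them equal 2. This gives the second bound. ∎

**Definition 4.** A set $\mathcal S\subseteq[N]$ is *typical* if each $j\in\mathcal S$ belongs to an $r$-set $\mathcal J_j\subseteq[N]$ with the following property. For every $i\in\mathcal S\setminus\{j\}$, the blocks $\mathbb M_i\mathbb H_k$ with $k\in\mathcal J_j$ have their zero columns in the same positions.

For $j$ in a typical set $\mathcal S$, the map $v\mapsto(v\mathbb H_k)_{k\in\mathcal J_j}$ identifies $\mathcal F_q^{2r}$ with $r$ pairs of symbols. Let $\pi_j$ be the projection that sets the second entry of each pair to zero. Its image and kernel have dimension $r$, and
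$$V_i\subseteq\operatorname{im}\pi_j\ \text{ or }\ V_i\subseteq\ker\pi_j\qquad\text{if }i\in\mathcal S\setminus\{j\}\text{ and }i\not\to j. \tag{3}$$
The next proof uses the generic hyperplane device of Lovász [15].

**Lemma 2.** If $\mathcal A$ is a nonempty acyclic subset of a typical set, then $\dim V_{\mathcal A}\ge|\mathcal A|+1$.

*Proof.* We may extend the field. We seek a functional $\phi$ such that $\phi$ and $\phi\pi_j$ are independent on $V_j$ for all $j\in\mathcal A$. For a single $j$, the sum of the two entries of $v\mathbb H_j$ has this property. By (T1), one $\phi$ has it for all $j$.

Choose $v_j\in V_j$ with $\phi(v_j)=0$ and $\phi(\pi_jv_j)=1$. Order $\mathcal A$ so that every arc points backwards. If $i$ precedes $j$, then $\pi_jv_i\in\{0,v_i\}$ by (3), so $\phi(\pi_jv_i)=0$. Hence the $v_j$ are independent. They lie in $V_{\mathcal A}\cap\ker\phi$, which is a proper subspace of $V_{\mathcal A}$. ∎

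**Lemma 3.** Let $r\ge3$. An acyclic subset $\mathcal A$ of a typical set has at most $2r-1$ nodes. If it has exactly $2r-1$, then it induces at least two arcs.

*Proof.* The first claim follows from Lemma 2. Suppose that $|\mathcal A|=2r-1$ and that $\mathcal A$ induces at most one arc. Call a node of $\mathcal A$ a *source* if no arc from $\mathcal A$ enters it. At most one node is not a source.

For a source $j$, (3) divides $\mathcal A\setminus\{j\}$ into two *parts* $\mathcal P$ and $\mathcal P'$, one for the image of $\pi_j$ and one for its kernel. By Lemma 2 each part has at most $r-1$ nodes, so each has exactly $r-1$.

Let $k\in\mathcal P$ be another source. If $\mathcal P'$ met both parts of $k$, then Lemma 2, applied to the two pieces, would give $\dim V_{\mathcal P'}\ge r+1$. This is impossible. Thus *the part of one source that avoids a second source is also a part of the second*.

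Since $r-1\ge2$, there are sources $k\in\mathcal P$ and $k'\in\mathcal P'$. The parts of $k$ are $\mathcal P'$ and $\mathcal Q=(\mathcal P\setminus\{k\})\cup\{j\}$. Both $\mathcal P$ and $\mathcal Q$ avoid $k'$, so both are parts of $k'$. But they are distinct and they intersect, a contradiction. ∎

The second claim of Lemma 3 is what replaces $2r-1$ by $2r-2$. We use it through the weighting method of Motzkin and Straus [16].

**Lemma 4.** Let $s\ge1$. Suppose that in a loopless digraph on $m$ vertices every acyclic set has at most $s+1$ vertices, and every acyclic set of size $s+1$ induces at least two arcs. Then the digraph has at least $m^2/s-m$ arcs.

*Proof.* Let $\epsilon$ be the minimum of $Q(x)=\sum_ix_i^2+\sum_{i\to j}x_ix_j$ over probability vectors. Evaluating $Q$ at the uniform vector shows that it suffices to prove $1/\epsilon\le s$.

Take a minimizer $x$ of smallest support and delete all other vertices. No 2-cycle remains, because $Q$ is affine when weight moves between its two vertices. Write $i\sim j$ if an arc joins $i$ and $j$, and put $y=x/\epsilon$. Stationarity gives
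$$2y_i+\sum_{j\sim i}y_j=2\ \text{ for all }i,\qquad\sum_iy_i=1/\epsilon. \tag{4}$$

Among the largest acyclic sets, choose $\mathcal A$ of maximum $y$-weight. Let $d_i$ be the number of neighbours of $i$ in $\mathcal A$, and put
$$\mathcal A_1=\{i\in\mathcal A:d_i\ge1\},\qquad\mathcal W=\{k\notin\mathcal A:d_k=2\}.$$
Each $k\notin\mathcal A$ closes a cycle. It therefore has an out-neighbour $a(k)$ and an in-neighbour $b(k)\ne a(k)$ in $\mathcal A_1$, with a directed path from $a(k)$ to $b(k)$ inside $\mathcal A$. Add the equations (4) with coefficient $1/3$ on $\mathcal A_1$ and $1/2$ on $\mathcal A\setminus\mathcal A_1$. This gives
$$3\big(|\mathcal A|-1/\epsilon\big)\ge|\mathcal A_1|+\sum_{i\in\mathcal A_1}(d_i-1)y_i-\sum_{k\in\mathcal W}y_k. \tag{5}$$

The map $a$ is injective on $\mathcal W$. Indeed, if $a(k)=a(k')$, then replacing this vertex by $k$ and $k'$ gives a larger acyclic set. The map $b$ is injective for the same reason. Replacing $a(k)$ or $b(k)$ by $k\in\mathcal W$ also preserves acyclicity, so $y_k\le\min\{y_{a(k)},y_{b(k)}\}$. With (4), this gives $y_k\le1/2$.

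For each $k\in\mathcal W$, charge $y_k/2$ to both $a(k)$ and $b(k)$. A vertex with $d_i=1$ is charged at most once and receives at most $1/4$. A vertex with $d_i\ge2$ receives at most $y_i$. Hence (5) gives $|\mathcal A|-1/\epsilon\ge|\mathcal A_1|/4$.

Suppose that $1/\epsilon>s$. Then $|\mathcal A|=s+1$ and $|\mathcal A|-1/\epsilon<1$. As $\mathcal A$ induces at least two arcs, $|\mathcal A_1|=3$. There are two cases.

- $\mathcal A_1$ is a triangle. Then $\sum_{\mathcal W}y_k\le\sum_{\mathcal A_1}y_i$, since $a$ is injective.
- $\mathcal A_1$ is a path with centre $c$. No $k\in\mathcal W$ is adjacent to $c$, since replacing $c$ by $k$ would leave a single arc. So $a(k)$ and $b(k)$ are the start and end of the path, and $|\mathcal W|\le1$. Replacing $c$ by $k$ preserves acyclicity, so $\sum_{\mathcal W}y_k\le y_c$.

In both cases (5) gives $|\mathcal A|-1/\epsilon\ge1$, a contradiction. ∎

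## III. Lower bound on $B(P_R)$

The first bound counts minors, an idea used for storage codes in [17], and applies the Caro–Wei random ordering.

**Theorem 1.** For all $2\le r\le K$, we have $E(K,r)\ge\max\{1,N/(2r^2)\}$.

*Proof.* The $N\times N$ matrix $\mathbb D=(\det\mathbb M_i\mathbb H_j)_{i,j}$ has nonzero diagonal. By the Cauchy–Binet formula, its rank is at most $\binom{2r}2=2r^2-r$.

Order the nodes at random, and keep $i$ if it precedes the other $t_i$ indices $j$ with $\mathbb D_{i,j}\ne0$. The kept nodes index an invertible triangular submatrix. Taking expectations gives $\sum_i1/(t_i+1)\le2r^2-r$.

Let $e_i=\min\{t_i+1,K\}\ge1$. Since $t_i+1\le N$, we have $1/e_i\le1/(t_i+1)+1/K-1/N$. Summing gives $\sum_i1/e_i\le2r^2$, so $\sum_ie_i\ge N^2/(2r^2)$ by the Cauchy–Schwarz inequality. Lemma 1 completes the proof. ∎

**Note.** Only ranks were used. Theorem 1 therefore also bounds the download when helpers may send linear combinations of their symbols.

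**Theorem 2.** For every fixed $r\ge3$,
$$\frac N{2r-2}-O_r\Big(\frac N{\log N}\Big)\le E(K,r)\le E_{\rm D}(K,r)\le\frac N{2r-2}+r-1.$$

*Proof.* The upper bound follows from (2). For the lower bound, let $N$ be large and let the digraph of Section II have $\theta N(N-1)$ arcs. By Lemma 1, $B(P_R)/N-K\ge\theta(N-1)$.

Sample $m=\lfloor\frac14\log N\rfloor$ distinct nodes uniformly at random. Condition on all but one of them. Their repair matrices sort the $N$ nodes into at most $4^{m-1}$ classes, according to the positions of zero columns. At most $r4^{m-1}$ nodes lie in classes of size less than $r$. Hence the sample fails to be typical with probability
$$p\le\frac{mr4^{m-1}}{N-m}=O_r\Big(\frac{\log N}{\sqrt N}\Big).$$
By Lemmas 3 and 4, a typical sample induces at least $m^2/(2r-2)-m$ arcs. The expected number of induced arcs is at most $\theta m^2$. Therefore $\theta\ge(1-p)\big(\frac1{2r-2}-\frac1m\big)$. ∎

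## IV. Upper bound on $B(P_R)$

The proof of Theorem 2 needs $N$ to be exponential in $r$. We now show that shorter codes can do much better.

In the Example, a repair reads one row of the array from every node and the other row from one group. Our repair matrices will read the first row from a group, and skip the second row on most of that group. They will also skip $r-2$ nodes entirely. The difficulty is to keep the code MDS.

**Definition 5.** A *layout* consists of a partition $\{\mathcal I^{(u)}\}_{u\in[R]}$ of $[N]$, sets $\mathcal T_u\supseteq\mathcal I^{(u)}$, and sets $\mathcal Z_u\subseteq[N]\setminus\mathcal T_u$ of size $r-2$. We put
$$\mathcal O_u\triangleq\mathcal Z_u\cup(\mathcal T_u\setminus\mathcal I^{(u)}),\qquad\mathcal O_{\mathcal U}\triangleq\bigcap_{u\in\mathcal U}\mathcal O_u,\qquad\mathcal Z_{\mathcal U}\triangleq\bigcap_{u\in\mathcal U}\mathcal Z_u.$$
The rank over $\mathcal F_2$ of the $R\times N$ incidence matrix of the sets $\mathcal T_u$ is denoted by $\rho$.

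The matrix $\mathbb M^{(u)}$ will read first symbols only inside $\mathcal T_u$, and second symbols only outside $\mathcal O_u$.

**Lemma 5.** Suppose that a layout and positive integers $w$ and $L\le\Delta$ satisfy the following constraints.

- *(a)* $w+2L\rho\le r-2$.
- *(b)* Each node $j>w$ lies in at most $\Delta$ sets $\mathcal O_u$.
- *(c)* $|[w]\setminus\mathcal O_{\mathcal U}|\ge2|\mathcal U|$ if $1\le|\mathcal U|\le2\Delta$.
- *(d)* $|\mathcal Z_{\mathcal U}|\le r-2|\mathcal U|$ if $1\le|\mathcal U|\le L$, and $|\mathcal O_{\mathcal U}|\le r-2|\mathcal U|$ if $L<|\mathcal U|\le\Delta$.

Then there is a DRF MDS code, over a field of characteristic 2 and size $N^{O(r)}$, with $B_i\le K+|\mathcal I^{(u)}|$ for all $u$ and all $i\in\mathcal I^{(u)}$.

*Proof.* We choose the repair spaces first and the columns of $\mathbb H$ afterwards.

*Step 1: repair spaces.* Choose the following objects.

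- Row vectors $f_u,g_j\in\mathcal F_2^\rho$ such that $g_jf_u^{\mathsf T}=1$ exactly when $j\in\mathcal T_u$.
- Matrices $\mathbb V_u$ of size $2\times2L$ such that the rows of any $L$ or fewer of them are independent. Distinct Vandermonde rows suffice.
- Matrices $\mathbb A_u$ of size $2\times w$ whose column $j$ is zero for $j\in\mathcal O_u$ and whose other entries are generic. Generic means that every minor of the stacked matrix that is nonzero as a polynomial takes a nonzero value.

Let $X=\mathcal F_q^w\times\mathcal F_q^{\rho\times2L}$, so that $\dim X\le r-2$ by (a). Define
$$X_u=\{(c\mathbb A_u,\ f_u^{\mathsf T}c\mathbb V_u):c\in\mathcal F_q^{1\times2}\},\qquad X_{\mathcal U}=\sum_{u\in\mathcal U}X_u.$$
Let $\mathbb A_{\mathcal U}$ be the stack of the $\mathbb A_u$ with $u\in\mathcal U$. If $|\mathcal U|\le2\Delta$, its rows are independent by (c), Hall's theorem and (T2). In that case $X_{\mathcal U}$ is a direct sum of planes. It follows that
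$$X_{\mathcal U}\cap X_{\mathcal U'}=X_{\mathcal U\cap\mathcal U'}\qquad\text{if }|\mathcal U|,|\mathcal U'|\le\Delta. \tag{6}$$

*Claim.* Let $1\le|\mathcal U|\le\Delta$. Let $Y\subseteq X_{\mathcal U}$ be a subspace that lies in no $X_{\mathcal U'}$ with $\mathcal U'\subsetneq\mathcal U$. Then at most $2|\mathcal U|-\dim Y$ of the coordinates $j\in[w]\setminus\mathcal O_{\mathcal U}$ vanish on $Y$.

Regard $Y$ as a space of coefficient vectors $(c_u)_{u\in\mathcal U}$. The coordinates in question are nonzero columns of $\mathbb A_{\mathcal U}$ orthogonal to $Y$, so it suffices to show that these columns are independent. Otherwise take a minimal dependent set of them, of size $n$ and rank $n-1$. By (T2), Hall's theorem and minimality, its nonzero entries occupy at most $n-1$ rows. It therefore spans all vectors supported on those rows, which include both rows of some $\mathbb A_u$. Then $c_u=0$ throughout $Y$, a contradiction. This proves the claim.

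*Step 2: admissible columns.* Let $\mathcal U_j=\{u:j\in\mathcal O_u\}$. To symbol $b$ of node $j$ we assign a subspace $\Phi_{j,b}\subseteq X^*$.

- $\Phi_{j,1}$ consists of the maps $(x,\mathbb X)\mapsto g_j\mathbb Xz$ with $z\in\mathcal F_q^{2L\times1}$.
- For $j\le w$, $\Phi_{j,2}$ is spanned by $(x,\mathbb X)\mapsto x_j$.
- For $j>w$, $\Phi_{j,2}$ is the annihilator of $X_{\mathcal U_j}$.

Thus $\Phi_{j,1}$ vanishes on $X_u$ if $j\notin\mathcal T_u$, and $\Phi_{j,2}$ vanishes on $X_u$ if $j\in\mathcal O_u$.

Fix an $r$-set $\mathcal J\subseteq[N]$ and a nonzero subspace $Y\subseteq X$. We show that at least $\dim Y$ of the spaces $\Phi_{j,b}$ with $j\in\mathcal J$ see $Y$.

Suppose first that $\Phi_{j,2}$ sees $Y$ for every $j\in\mathcal J$ with $j>w$. If $n$ of the coordinates in $\mathcal J\cap[w]$ vanish on $Y$, then $r-n$ second symbols see $Y$. Also $\dim Y\le\dim X-n\le r-n$, as required.

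Otherwise $Y\subseteq X_{\mathcal U_k}$ for some $k>w$. Take a minimal $\mathcal U\subseteq\mathcal U_k$ with $Y\subseteq X_{\mathcal U}$. By (b), $|\mathcal U|\le\Delta$. For $j>w$, (6) shows that $\Phi_{j,2}$ fails to see $Y$ only if $\mathcal U\subseteq\mathcal U_j$, that is, only if $j\in\mathcal O_{\mathcal U}$. With the claim, this gives
$$\Phi_{j,2}\text{ sees }Y\text{ for all but at most }2|\mathcal U|-\dim Y\text{ nodes }j\notin\mathcal O_{\mathcal U}. \tag{7}$$

If $|\mathcal U|>L$, then $\mathcal J$ has at least $2|\mathcal U|$ nodes outside $\mathcal O_{\mathcal U}$ by (d), and (7) suffices.

If $|\mathcal U|\le L$, then $\mathcal J$ has at least $2|\mathcal U|$ nodes outside $\mathcal Z_{\mathcal U}$. By (7), it is enough to show that $\Phi_{j,1}$ sees $Y$ for each $j\in\mathcal O_{\mathcal U}\setminus\mathcal Z_{\mathcal U}$. Such a node lies in $\mathcal T_u$ for some $u\in\mathcal U$. By minimality, some vector of $Y$ has $c_u\ne0$. On this vector the members of $\Phi_{j,1}$ take the values
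$$\Big(\sum_{v\in\mathcal U:\ j\in\mathcal T_v}c_v\mathbb V_v\Big)z.$$
The sum is nonzero by the choice of the $\mathbb V_v$, so $\Phi_{j,1}$ sees $Y$.

By (T3), for every $r$-set $\mathcal J$ some choice of $\phi_{j,b}\in\Phi_{j,b}$ with $j\in\mathcal J$ spans $X^*$.

*Step 3: the parity-check matrix.* Index the columns by $(j,b)$ and form $2r$ rows as follows.

- For $b\in[2]$, row $b$ has a variable $\lambda_{j,b}$ in each column $(j,b)$ and zeros elsewhere.
- The next $\dim X$ rows hold the values of $\phi_{j,b}\in\Phi_{j,b}$ on a basis of $X$. The coordinates of each $\phi_{j,b}$ in a basis of $\Phi_{j,b}$ are variables.
- All other entries are independent variables.

The determinant on any $r$-set $\mathcal J$ is a nonzero polynomial. To see this, use Step 2 to make the middle rows independent on $\mathcal J$. Rows 1 and 2 each range over a space of dimension $r$, and $\dim X\le r-2$. They can therefore be added one at a time, keeping independence. The remaining rows then complete a basis.

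For $j\in\mathcal I^{(u)}$, the determinant of $(\phi_{j,1},\phi_{j,2})$ on $X_u$ is also a nonzero polynomial. Indeed, $\Phi_{j,2}$ sees $X_u$ because $j\notin\mathcal O_u$. Moreover, $\Phi_{j,1}$ induces every functional on $X_u$, because $j\in\mathcal T_u$ and $\mathbb V_u$ has rank 2.

By (T1), all these determinants and all the $\lambda_{j,b}$ can be made nonzero together. Dividing column $(j,b)$ by $\lambda_{j,b}$ gives a DRF MDS code. The polynomials used here and in Step 1 have total degree $N^{O(r)}$, which bounds the field size.

Let $\mathbb M^{(u)}$ form the two combinations of middle rows that correspond to a basis of $X_u$. For $i\in\mathcal I^{(u)}$,
$$B_i\le(|\mathcal T_u|-1)+(N-|\mathcal O_u|-1)=K+|\mathcal I^{(u)}|.\qquad∎$$

A random choice of the sets $\mathcal Z_u$ reduces these constraints to conditions on the sets $\mathcal T_u$.

**Lemma 6.** Let $h$ and $L$ be positive integers with $(L+3)\log N\le h\le r/600$. Suppose that a partition $\{\mathcal I^{(u)}\}$ and sets $\mathcal T_u\supseteq\mathcal I^{(u)}$ satisfy the following.

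- *(i)* $2L\rho+2\le3h$.
- *(ii)* Each node lies in $\mathcal T_u$ for at most $h$ indices $u$.
- *(iii)* $|\mathcal T_u\cap[r]|\le h$ and $|\mathcal T_u|\le N/300$ for all $u$.
- *(iv)* $|\bigcap_{u\in\mathcal U}\mathcal T_u|\le h$ if $|\mathcal U|=L+1$.

Then there are sets $\mathcal Z_u$ for which Lemma 5 applies.

*Proof.* Put $w=r-3h$ and $\Delta=67h$. Constraint (a) follows from (i).

For each $u$, make $h$ independent uniform draws from $[w]\setminus\mathcal T_u$, a set of at least $596h$ nodes. Let $\mathcal D_u$ be the set of nodes drawn. For $x\le2\Delta$, a draw lands in a given set of $2x$ nodes with probability at most $1/2$. So the probability that some $x$ of the sets $\mathcal D_u$ cover fewer than $2x$ nodes is at most $N^{3x}2^{-hx}\le N^{-x}$. These probabilities sum to less than 1. Fix an outcome in which none of these events occurs.

Let
$$\mathcal Z_u=\big([w]\setminus(\mathcal T_u\cup\mathcal D_u)\big)\cup\mathcal G_u.$$
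Here the $\mathcal G_u$ are independent uniform subsets of $[N]\setminus([w]\cup\mathcal T_u)$, of the sizes that make $|\mathcal Z_u|=r-2$. Since $\mathcal D_u$ is disjoint from $\mathcal O_u$, constraint (c) holds.

Each $\mathcal G_u$ takes at most $5h$ out of at least $149N/300$ nodes. Hence any $x$ distinct events of the form $j\in\mathcal G_u$ occur together with probability at most $\eta^x$, where $\eta=11h/N$. Among $n$ given events, at least $x$ occur with probability at most $\binom nx\eta^x$, which is at most $2^{-x}$ if $x\ge6n\eta$. We apply this three times, using $N\ge1200h$.

1. Each node lies in at most $66h$ sets $\mathcal G_u$. Here $n\le N$.
2. $|\mathcal G_u\cap\mathcal G_v|\le h$ for $u\ne v$. Here we condition on $\mathcal G_u$, and $n\le5h$.
3. For each $\mathcal U$ of size $L+1$, fix distinct $u,v\in\mathcal U$. For each $j\in(\mathcal T_u\cup\mathcal T_v)\setminus\bigcap_{t\in\mathcal U}\mathcal T_t$, fix $\nu(j)\in\mathcal U$ with $j\notin\mathcal T_{\nu(j)}$. At most $h$ of these nodes satisfy $j\in\mathcal G_{\nu(j)}$. Here $n\le N/150$.

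The total failure probability is at most $(N+N^2+N^{L+1})2^{-h}<1$, so all three statements hold for some choice. Statement 1 and (ii) give (b).

It remains to check (d), which is immediate for $|\mathcal U|=1$. For $|\mathcal U|\le\Delta$, constraint (c) shows that $\mathcal Z_{\mathcal U}$ and $\mathcal O_{\mathcal U}$ have at most $w-2|\mathcal U|$ nodes in $[w]$. So it suffices to bound the number of their nodes beyond $w$ by $3h$.

For $\mathcal Z_{\mathcal U}$ with $|\mathcal U|\ge2$, this follows from statement 2. For $\mathcal O_{\mathcal U}$ with $|\mathcal U|>L$, pass to a subset of size $L+1$. A node $j>w$ of $\mathcal O_{\mathcal U}$ then lies in $\bigcap_{t\in\mathcal U}\mathcal T_t$, or lies in $\mathcal G_u\cap\mathcal G_v$, or is counted in statement 3. There are at most $h$ nodes of each kind. ∎

**Theorem 3.** If $600\lceil\sqrt N\rceil\le r\le K$, then there is a DRF $(K+r,K,2)$-MDS array code, over a field of size $N^{O(r)}$, with $B_i=K+1$ for every node. Conversely, a linear two-symbol MDS code with $B_i=K+1$ for every node has $r\ge\sqrt{N/2}$.

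*Proof.* Take $h=\lceil\sqrt N\rceil$, $L=1$, $R=N$ and $\mathcal I^{(u)}=\{u\}$. Let $\mathcal T_u$ be the residue class of $u$ modulo $h$ in $[N]$. Then $\rho=h$ and $|\mathcal T_u|\le h\le N/1200$. Also $h\ge4\log N$, because $N\ge1200^2$. Lemmas 6 and 5 give $B_i\le K+1$, and Lemma 1 gives equality. The converse follows from Theorem 1. ∎

If $N$ is much larger than $r^2$, then whole residue classes violate (iv). We thin them out with inner products, which keeps $\rho$ small. The next lemma is a version of the familiar fact that inner-product matrices have no large constant submatrices.

**Lemma 7.** Let $R\le N$ and $\beta=16\lceil\log N\rceil$. There are $x_1,\dots,x_R,y_1,\dots,y_N\in\mathcal F_2^\beta$ such that, for any distinct $u_0,\dots,u_\beta$, fewer than $\beta$ nodes $j$ satisfy $x_{u_0}\cdot y_j=\dots=x_{u_\beta}\cdot y_j$.

*Proof.* Choose the vectors independently and uniformly. Fix $u_0,\dots,u_\beta$ and $\beta$ distinct nodes. The rows $x_{u_k}-x_{u_0}$ form one uniform $\beta\times\beta$ matrix, and the columns $y_j$ form another. If all the equalities hold, the product of these matrices is zero, so one of them has rank at most $\beta/2$.

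A union bound over sets of $\beta/2$ spanning rows shows that each matrix has such a rank with probability at most $2^{\beta-\beta^2/4}$. The total failure probability is at most
$$2N^{2\beta+1}2^{\beta-\beta^2/4}\le2^{1+17\beta/16-\beta^2/8}<1.\qquad∎$$

**Theorem 4.** There is an absolute constant $C$ with the following property. For all $2\le r\le K$, some DRF $(K+r,K,2)$-MDS array code over a field of size $N^{O(r)}$ has
$$B_i\le K+\Big\lceil\frac{CN\log^2N}{r^2}\Big\rceil\quad\text{for every node }i.$$

*Proof.* Put $\beta=16\lceil\log N\rceil$, $h=\lfloor r/600\rfloor$ and $a=\lfloor h/\beta^2\rfloor$.

If $a<1200$, then $r=O(\log^2N)$, and so $r^2=O(N)$. The Example then gives $B_i-K=O(N/r)=O(N\log^2N/r^2)$, over a field of size $N^{O(r)}$.

Now let $a\ge1200$. Put $L=\beta$ and $R=\min\{N,ah\}$, and note that $R\ge r\ge a$. Let $\tau(j)\in[R]$ be the residue of $j$ modulo $R$, and let $\mathcal I^{(u)}=\tau^{-1}(u)$. With the vectors of Lemma 7, define
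$$\mathcal T_u=\{j:\ \tau(j)\equiv u\pmod a\ \text{ and }\ x_u\cdot y_j=x_{\tau(j)}\cdot y_j\}\supseteq\mathcal I^{(u)}.$$
We have $h\ge1200\beta^2\ge(L+3)\log N$. The other conditions of Lemma 6 hold as follows.

- (i) After reordering, the incidence matrix is block diagonal with $a$ blocks. The entries of a block are $(1+x_{\tau(j)}\cdot y_j)+x_u\cdot y_j$. So $\rho\le a(\beta+1)$, and $2L\rho+2\le3a\beta^2\le3h$.
- (ii) A residue class modulo $a$ contains at most $\lceil R/a\rceil\le h$ indices of $[R]$.
- (iii) Since $\tau(j)=j$ for $j\le r$, the same count gives $|\mathcal T_u\cap[r]|\le h$. Also $|\mathcal T_u|\le\lceil R/a\rceil\lceil N/R\rceil\le4N/a\le N/300$.
- (iv) This follows from Lemma 7.

Lemmas 6 and 5 give $B_i-K\le\lceil N/R\rceil=\lceil N/(ah)\rceil$. Finally, $ah\ge h^2/(2\beta^2)$ and $h\ge r/1200$. ∎

**Note.** Theorems 1 and 4 prove (1). By Theorem 2, the factor $\log^2N$ cannot be replaced by an absolute constant. We do not know the exact order of the excess between these two bounds.

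## V. Numerical results

Table I lists the limit of the optimal value of $B(P_R)/(2KN)$ for fixed $r$ and $K\to\infty$. This is the access per repair, relative to reading $K$ whole nodes. The column $r=2$ comes from [1], [2], and the other columns come from Theorem 2.

**Table I.** Optimal access ratio of long linear two-symbol MDS codes.

| $r$ | 2 | 3 | 4 | 5 | any $r\ge3$ |
|---|---|---|---|---|---|
| All codes | $2/3$ | $5/8$ | $7/12$ | $9/16$ | $(2r-1)/(4r-4)$ |
| DRF codes | $5/7$ | $5/8$ | $7/12$ | $9/16$ | $(2r-1)/(4r-4)$ |

Piggybacking is thus asymptotically optimal for fixed $r\ge3$. Its excess is far from optimal when $r=N^{\gamma+o(1)}$ with $0<\gamma\le1/2$. In that range, (1) shows that the optimal excess is $N^{1-2\gamma+o(1)}$, whereas piggybacking has excess $N^{1-\gamma+o(1)}$.

The constants in Section IV are large, and those codes do not improve on known ones at the lengths now deployed. For $N=10^8$, access $K+1$ at every node requires $r\ge7072$. Theorem 3 attains it with $r=6\times10^6$, while the design of [7] needs $r>3.3\times10^7$ for the systematic nodes alone.
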